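\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\ub}{\overline u}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[Level set approximation for the heat equation]
{Level set approximation in optimal design for the heat equation:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matsushima and Oka approximate a two-material design problem for the heat
equation by a level set problem with a Dirichlet energy penalty. Their main
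theorem has three parts, on existence, long-time behavior and the vanishing
penalty limit. This paper derives the first two parts, at full strength, from
one energy inequality, one compactness lemma and an eigenfunction expansion.
The third part is false as stated. Its compactness claim fails for suitable
nonconstant data in every dimension, and its formula for the limit value fails
in dimension one, even under all of its hypotheses. We prove a corrected
version. The energies converge to the infimum over densities, and the
minimizers have an $H^1$-convergent subsequence exactly when some optimal
density belongs to $H^1$. In dimension at least two, this infimum is within
$O(1/T)$ of the two-material infimum if the source is independent of time,
$T$ being the time horizon, and the two agree on a ball if the data and an
optimal density are radial. In these dimensions the exact formula is left
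undecided in general.
\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded Lipschitz domain $\Omega\subset\R^N$, $N\ge1$, conductivities
$0<\alpha<\beta$ and a volume fraction $\gamma\in(0,1)$. To a density
$\theta\in\D:=L^\infty(\Omega;[0,1])$ we attach
\[
\kappa[\theta]=\alpha+(\beta-\alpha)\theta,\qquad
L_\theta=-\dv(\kappa[\theta]\nabla\,\cdot\,)\colon
H^1_0(\Omega)\to H^{-1}(\Omega).
\]
Given $T>0$, $f\in L^2(0,T;H^{-1}(\Omega))$ and $u_0\in L^2(\Omega)$, the
state $u_\theta$ is the unique solution in
$V:=L^2(0,T;H^1_0(\Omega))\cap W^{1,2}(0,T;H^{-1}(\Omega))$ of
\begin{equation}\label{eq:heat}
\partial_tu_\theta+L_\theta u_\theta=f,\qquad u_\theta(0)=u_0,
\end{equation}
and the energy of $\theta$ is
\[
\E_T(\theta)=\frac1T\int_0^T\langle f(t),u_\theta(t)\rangle\,\d t.
\]
Let $\Theta=\{\theta\in\D\colon\int_\Omega\theta\,\d x=\gamma|\Omega|\}$.
The classical, or two-material, designs form the set $\CD$ of characteristic
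functions in $\Theta$. We write
\[
e_T=\inf_{\theta\in\Theta}\E_T(\theta),\qquad
c_T=\inf_{\chi\in\CD}\E_T(\chi),
\]
so that $e_T\le c_T$. An element of $\Theta$ with energy $e_T$ is called an
\emph{optimal density}.

Let $\|\cdot\|$ denote the norm of $L^2(\Omega)$ and let
$\phi_+=\max(\phi,0)$. For $m\ge1$ and $\e>0$, Matsushima and Oka \cite{MO}
study the level set problem
\begin{equation}\tag{$P$}
\inf_{\phi\in\Uad}J^T_\e(\phi),\qquad
J^T_\e(\phi)=\E_T(\phi_+^m)+\frac\e2\|\nabla\phi\|^2,
\end{equation}
where $\Uad=\{\phi\in H^1(\Omega)\colon|\phi|\le1,\ \phi_+\in\Theta\}$.
For a stationary source $f_\infty\in H^{-1}(\Omega)$ put
\[
\ub_\theta=L_\theta^{-1}f_\infty,\qquad
\E_\infty(\theta)=\langle f_\infty,\ub_\theta\rangle.
\]
Using $\E_\infty$ in place of $\E_T$ defines $e_\infty$, $c_\infty$,
$J_\e^\infty$ and the elliptic problem $(P_\infty)$.

\subsection{Known results}

The relaxation of stationary two-material problems by homogenization goes
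back to Murat and Tartar \cite{MT}; see also \cite{A02}. A basic fact of that
theory is that fine layers conduct with the arithmetic mean of $\alpha$ and
$\beta$ along the layers, and with the harmonic mean across them. For the heat
equation, with the dissipated energy as cost, the relaxation was found by
M\"unch, Pedregal and Periago \cite{MPP08}, and its long-time limit by Allaire,
M\"unch and Periago \cite{AMP10}. Tr\'elat, Zhang and Zuazua \cite{TZZ}
obtained a long-time limit in shape optimization by comparing the parabolic
and elliptic costs with a constant independent of the design. The stationary
formulation through $\phi_+$ is due to Oka (see the account in
\cite[\S1.1]{MO}) and was extended in \cite{KMO}.

The closest work is \cite[Theorem 1.1]{MO}. Its part (i) states that $(P)$
has a solution. Its part (ii) states that, for $f_\infty\in L^2(\Omega)$ and
under \eqref{eq:f} below, a subsequence of solutions converges weakly to a
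solution of $(P_\infty)$, and that the minimum is monotone in $T$ under
\eqref{eq:mono}. Its part (iii) makes two claims about solutions
$\phi^*_\e$ of $(P)$ with $m=1$, as $\e\to0_+$:
\begin{itemize}
\item[(A)] A subsequence converges weakly in $H^1(\Omega)$ and weakly-$*$ in
$L^\infty(\Omega)$ to some $\phi_0^*\in\Uad$.
\item[(B)] If $f$ and $u_0$ are constants with $fu_0\ge0$, and the optimal
density belongs to $H^1(\Omega)$, then $\E_T((\phi^*_0)_+)=c_T$.
\end{itemize}

\subsection{Main results}

Both (A) and (B) are false, so that \cite[Theorem 1.1]{MO} cannot be proved as
it stands. In the next theorem, (i) and (ii) contain the corresponding
assertions of \cite{MO} in full, while (iii) and (iv) replace (A) and (B).

\begin{thm}\label{T:main}
In the above setting the following hold.
\begin{itemize}
\item[\rm(i)] {\rm(Existence of solutions).} Problem $(P)$ has a solution for
all $T>0$, $\e>0$ and $m\ge1$.

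\item[\rm(ii)] {\rm(Long-time behavior).} Fix $\e>0$ and $m\ge1$, and let
$\phi_T^*$ solve $(P)$. Assume that
$f\in L^2_{\rm loc}([0,\infty);H^{-1}(\Omega))$,
$f_\infty\in H^{-1}(\Omega)$ and
\begin{equation}\label{eq:f}
r_T^2:=\frac1T\int_0^T\|f(t)-f_\infty\|_{H^{-1}(\Omega)}^2\,\d t\to0
\quad\text{as }T\to\infty.
\end{equation}
Then $\min J_\e^T\to\min J_\e^\infty$. Every sequence $T\to\infty$ has a
subsequence along which $\phi^*_T$ converges to a solution of $(P_\infty)$,
strongly in $H^1(\Omega)$ and weakly-$*$ in $L^\infty(\Omega)$. Moreover,
$J^S_\e(\phi_S^*)\le J^T_\e(\phi_T^*)$ for all $S\ge T$ if $f$ and $u_0$ are
constants such that
\begin{equation}\label{eq:mono}
f\,(u_0-f/\lambda_1)\ge0,
\end{equation}
where $\lambda_1$ is the first eigenvalue of $L_\theta$ for
$\theta=(\phi_T^*)_+^m$.

\item[\rm(iii)] {\rm(Asymptotic behavior).} Fix $T>0$ and $m=1$, and let
$\phi^*_\e$ solve $(P)$. Then $\E_T((\phi_\e^*)_+)\to e_T$ as $\e\to0_+$.
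If there is an optimal density in $H^1(\Omega)$, then every sequence
$\e\to0_+$ has a subsequence along which $\phi^*_\e$ converges, strongly in
$H^1(\Omega)$ and weakly-$*$ in $L^\infty(\Omega)$, to some
$\phi^*_0\in\Uad$ with $\E_T((\phi^*_0)_+)=e_T$. If there is none, then
$\|\nabla\phi_\e^*\|\to\infty$.

\item[\rm(iv)] {\rm(Comparison with classical designs).} Let $N\ge2$. Under
\eqref{eq:f}, $c_T-e_T\to0$ as $T\to\infty$. If $f$ is independent of time,
then $0\le c_T-e_T\le C/T$ with $C$ independent of $T$. For a fixed $T$, one
has $c_T=e_T$ if there are an optimal density $\theta$ and a measurable unit
vector field $\nu$ on $\Omega$ such that
\begin{equation}\label{eq:nu}
\nu(x)\cdot\nabla u_\theta(x,t)=0\quad\text{a.e.\ in }\Omega\times(0,T).
\end{equation}
This is the case if $\Omega$ is a ball and $f$, $u_0$ and some optimal
density are radial.
\end{itemize}
\end{thm}

\begin{thm}[Counterexamples]\label{T:counter}
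Let $m=1$, and let $0<\alpha<\beta$ and $\gamma\in(0,1)$ be arbitrary.
\begin{itemize}
\item[\rm(a)] For every $N\ge1$, $\Omega$ and $T>0$, there are
$f\in L^2(0,T;H^{-1}(\Omega))$ and $u_0\in H^1_0(\Omega)$ such that
$\|\nabla\phi_\e^*\|\to\infty$ as $\e\to0_+$. Thus {\rm(A)} fails.
\item[\rm(b)] Let $\Omega=(-1,1)$, $f=1$, $u_0=0$ and
$T\ge5/(\alpha(1-\gamma)^2)$. Then optimal densities exist, all of them
belong to $H^1(\Omega)$, and $e_T<c_T$. Thus {\rm(B)} fails.
\end{itemize}
\end{thm}

\begin{rmk}[Scope of the correction]
Two steps of \cite[\S4]{MO} account for these failures. First, the $H^1$ bound
is drawn from the coercivity of $J^T_\e$, which is not uniform in $\e$.
Second, the isotropic coefficient $\kappa[\theta]$ is treated as a homogenized
limit of classical designs with local proportion $\theta$. For $N=1$ that
limit is the harmonic mean.

Theorem \ref{T:main}(iii) determines exactly when (A) holds. For $N\ge2$, we
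prove (B) up to an error $C/T$, and exactly under \eqref{eq:nu}. We neither
prove nor disprove the exact identity in the remaining cases with $N\ge2$.
\end{rmk}

\begin{rmk}[The simplification and its sources]
The proofs of (i) and (ii) in \cite{MO} extract weak limits of parabolic and
elliptic states, identify the limit equations, and establish optimality by
contradiction. Here we estimate differences of states instead. Then only level
set functions need a compactness argument, and the parabolic minimizers are
simply a minimizing sequence for $(P_\infty)$, so that one lemma gives both
(i) and (ii). Parts (iii) and (iv) use neither a relaxation theorem nor the
differentiability of the state.

The tools are classical. The uniform comparison of costs follows the idea of
\cite{TZZ}, and the same splitting of the energy occurs in \cite[\S3]{MO}. The
monotonicity computation is that of \cite{MO}, without the Galerkin
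truncation. The proof of (iii) is the usual argument for Tikhonov
regularization (see, e.g., \cite{At96}). The layers in Section \ref{S:iv}, the
identity $c_\infty=e_\infty$ for $N\ge2$, and the use of $1/\kappa$ in
dimension one come from homogenization theory \cite{MT,A02}; we prove what we
need of them.
\end{rmk}

\subsection{Structure of the paper}

Sections \ref{S:i}--\ref{S:iv} treat the four parts of Theorem \ref{T:main} in
order. Section \ref{S:counter} contains the counterexamples, on which the
earlier sections do not depend.

We norm $H^1_0(\Omega)$ by $\|\nabla\cdot\|$ and $H^{-1}(\Omega)$ by duality.
The symbols $[v]_1$, $[v]_0$ and $[v]_{-1}$ stand for
$(\frac1T\int_0^T\|v(t)\|_X^2\,\d t)^{1/2}$ with $X=H^1_0(\Omega)$,
$L^2(\Omega)$ and $H^{-1}(\Omega)$, respectively. Constants $C$ never depend
on the densities.

\section{Proof of (i) in Theorem \ref{T:main}}\label{S:i}

Suppose that $w\in V$ solves $\partial_tw+L_\theta w=g$ with $\theta\in\D$.
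Testing with $w$ and using Young's inequality gives
$\frac{\d}{\d t}\|w\|^2+\alpha\|\nabla w\|^2
\le\alpha^{-1}\|g\|^2_{H^{-1}(\Omega)}$. Therefore
\begin{equation}\label{eq:energy}
[w]_1\le\alpha^{-1}[g]_{-1}+(\alpha T)^{-1/2}\|w(0)\|.
\end{equation}
The choice $w=u_\theta$ shows that $\E_T$ is bounded on $\D$. For
$\eta,\theta\in\D$, the difference $w=u_\eta-u_\theta$ solves
\begin{equation}\label{eq:diff}
\partial_tw+L_\eta w=(\beta-\alpha)\dv((\eta-\theta)\nabla u_\theta),
\qquad w(0)=0.
\end{equation}
Since $|\E_T(\eta)-\E_T(\theta)|\le[f]_{-1}[w]_1$, inequality
\eqref{eq:energy} gives
\begin{equation}\label{eq:stab}
|\E_T(\eta)-\E_T(\theta)|+[u_\eta-u_\theta]_1
\le C[\dv((\eta-\theta)\nabla u_\theta)]_{-1}
\le C[(\eta-\theta)\nabla u_\theta]_0.
\end{equation}
By dominated convergence, $\E_T$ is \emph{a.e.-continuous}: if
$\theta_n\to\theta$ a.e.\ with $\theta_n\in\D$, then
$\E_T(\theta_n)\to\E_T(\theta)$. Assertion (i) is thus the case $F=\E_T$ of
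the following form of the direct method.

\begin{lem}\label{L:direct}
Let $F\colon\D\to\R$ be bounded and a.e.-continuous, and let $\e>0$. Every
minimizing sequence for $J(\phi)=F(\phi_+^m)+\frac\e2\|\nabla\phi\|^2$ in
$\Uad$ has a subsequence that converges to a minimizer, strongly in
$H^1(\Omega)$ and weakly-$*$ in $L^\infty(\Omega)$.
\end{lem}

\begin{proof}
The set $\Uad$ contains the constant $\gamma$. A minimizing sequence
$(\phi_n)$ is bounded in $H^1(\Omega)$, because $F$ is bounded and
$|\phi_n|\le1$. By Rellich's theorem and dominated convergence, a subsequence
satisfies
\begin{equation}\label{eq:compact}
\phi_n\to\phi\in\Uad\quad\text{a.e., weakly in }H^1(\Omega)
\text{ and weakly-$*$ in }L^\infty(\Omega).
\end{equation}
Then $F((\phi_n)_+^m)\to F(\phi_+^m)$ and
$\|\nabla\phi\|\le\liminf\|\nabla\phi_n\|$, so $\phi$ is a minimizer. Now
$J(\phi_n)\to J(\phi)$ forces $\|\nabla\phi_n\|\to\|\nabla\phi\|$, and the
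convergence is strong.
\end{proof}

\section{Proof of (ii) in Theorem \ref{T:main}}\label{S:ii}

For $\theta\in\D$ we have
$\|\nabla\ub_\theta\|\le\alpha^{-1}\|f_\infty\|_{H^{-1}(\Omega)}$, and
$w=u_\theta-\ub_\theta$ solves $\partial_tw+L_\theta w=f-f_\infty$ with
$w(0)=u_0-\ub_\theta$. Hence \eqref{eq:energy} gives
\[
|\E_T(\theta)-\E_\infty(\theta)|
\le[f]_{-1}[w]_1+r_T\|\nabla\ub_\theta\|
\le C(1+r_T)(r_T+T^{-1/2}),
\]
with $C$ independent of $T$ and $\theta$. Thus
\begin{equation}\label{eq:delta}
\delta_T:=\sup_{\D}|\E_T-\E_\infty|\to0\quad\text{as }T\to\infty.
\end{equation}
As a uniform limit, $\E_\infty$ is bounded and a.e.-continuous. Also
$|\inf J^T_\e-\inf J_\e^\infty|\le\delta_T$, and so
\[
J_\e^\infty(\phi_T^*)\le J_\e^T(\phi^*_T)+\delta_T
\le\inf_{\Uad}J_\e^\infty+2\delta_T.
\]
Along any sequence $T\to\infty$, therefore, $(\phi_T^*)$ is a minimizing
sequence for $(P_\infty)$. Lemma \ref{L:direct} with $F=\E_\infty$ yields the
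asserted convergence.

Now let $f$ and $u_0$ be constants satisfying \eqref{eq:mono}, and let
$\theta=(\phi^*_T)_+^m$. Expand \eqref{eq:heat} in an $L^2$-orthonormal basis
of eigenfunctions $w_k$ of $L_\theta$, with eigenvalues
$\lambda_k\ge\lambda_1$. This gives
\[
\langle f,u_\theta(t)\rangle
=\sum_{k\ge1}\Big(\int_\Omega w_k\,\d x\Big)^2
\Big\{\frac{f^2}{\lambda_k}
+\Big(fu_0-\frac{f^2}{\lambda_k}\Big)e^{-\lambda_kt}\Big\}.
\]
By \eqref{eq:mono}, each term is nonincreasing in $t$. So the mean over
$(0,S)$ is nonincreasing in $S$, and
$J_\e^S(\phi^*_S)\le J_\e^S(\phi^*_T)\le J_\e^T(\phi_T^*)$ for $S\ge T$.
\qed

\section{Proof of (iii) in Theorem \ref{T:main}}\label{S:iii}

Every $\theta\in\Theta\cap H^1(\Omega)$ belongs to $\Uad$. Consequently
\begin{equation}\label{eq:tik}
0\le\big(\E_T((\phi^*_\e)_+)-e_T\big)+\frac\e2\|\nabla\phi_\e^*\|^2
\le\big(\E_T(\theta)-e_T\big)+\frac\e2\|\nabla\theta\|^2,
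\end{equation}
where both parentheses are nonnegative.

Any $\eta\in\Theta$ is an a.e.\ limit of such $\theta$. Indeed, mollifying the
zero extension of $\eta$ gives smooth $\eta_n\in\D$ with $\eta_n\to\eta$ a.e.\
and $\int_\Omega\eta_n\,\d x\le\gamma|\Omega|$, and then
$\eta_n+s_n(1-\eta_n)\in\Theta$ for suitable $s_n\in[0,1]$ tending to $0$. By
a.e.-continuity, $\E_T(\theta)-e_T$ can thus be made arbitrarily small in
\eqref{eq:tik}. It follows that $\E_T((\phi^*_\e)_+)\to e_T$.

If $\|\nabla\phi^*_\e\|$ is bounded along a sequence $\e\to0_+$, a subsequence
converges as in \eqref{eq:compact} to some $\phi^*_0\in\Uad$. By
a.e.-continuity, $(\phi^*_0)_+\in H^1(\Omega)$ is an optimal density. This
proves the last sentence of (iii).

Conversely, if $\theta\in H^1(\Omega)$ is an optimal density, then
\eqref{eq:tik} gives $\|\nabla\phi_\e^*\|\le\|\nabla\theta\|$ for all $\e$, and
the previous paragraph applies. Taking now $\theta=(\phi_0^*)_+$, we get
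$\|\nabla\phi^*_\e\|\le\|\nabla(\phi_0^*)_+\|\le\|\nabla\phi^*_0\|$. Hence the
weak convergence in $H^1(\Omega)$ is strong.
\qed

\section{Proof of (iv) in Theorem \ref{T:main}}\label{S:iv}

The middle term of \eqref{eq:stab} is small when $\eta$ consists of fine layers
parallel to $\nabla u_\theta$ in proportion $\theta$. To exploit this, we also
allow $T=\infty$, reading $\ub_\theta$ for $u_\theta$ and the spatial norms for
the brackets. Estimate \eqref{eq:stab} remains valid, as one sees by testing the
stationary form of \eqref{eq:diff} with $\ub_\eta-\ub_\theta$.

\begin{lem}\label{L:layers}
Let $0<T\le\infty$. If $\theta\in\Theta$ satisfies \eqref{eq:nu} for a
measurable unit vector field $\nu$, then $c_T\le\E_T(\theta)$.
\end{lem}

\begin{proof}
Divide $\Omega$ into cells $\omega$ by intersecting it with the open cubes of a
dyadic grid. On each cell let $\theta'$ be the mean of $\theta$, and let $\nu'$
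be the normalized mean of $\nu$ (any unit vector if the mean vanishes). As the
grid is refined, $\theta'\to\theta$ and $\nu'\to\nu$ a.e.

Fix the grid. On $\omega$, let $\chi_n$ be the characteristic function of the
set where the fractional part of $n\,x\cdot\nu'$ is less than $s$. We choose
$s=s(n,\omega)\in[0,1]$ so that $\chi_n$ has mean $\theta'$ on $\omega$; then
$\chi_n\in\CD$. For fixed $s$ these characteristic functions tend weakly-$*$ to
$s$, and they increase with $s$. Hence $s(n,\omega)\to\theta'|_\omega$ and
$\chi_n\to\theta'$ weakly-$*$.

Let $\xi\in C_{\rm c}^\infty(\omega;\R^N)$ be orthogonal to $\nu'$. On $\omega$
the function $\chi_n-\theta'$ depends only on $x\cdot\nu'$, so
\[
\dv((\chi_n-\theta')\xi)=(\chi_n-\theta')\dv\xi\to0
\]
weakly in $L^2(\Omega)$, and hence strongly in $H^{-1}(\Omega)$. By linearity,
density and $|\chi_n-\theta'|\le1$, the left-hand side tends to $0$ in
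$H^{-1}(\Omega)$ for every $\xi\in L^2(\Omega;\R^N)$ orthogonal to $\nu'$.
Apply this, for a.e.\ $t$, to
$\xi=\nabla u_\theta-(\nu'\cdot\nabla u_\theta)\nu'$. From \eqref{eq:stab} and
dominated convergence in $t$ we obtain
\[
c_T-\E_T(\theta)\le\limsup_{n\to\infty}|\E_T(\chi_n)-\E_T(\theta)|
\le C\big([\nu'\cdot\nabla u_\theta]_0
+[(\theta'-\theta)\nabla u_\theta]_0\big).
\]
By \eqref{eq:nu}, the right-hand side tends to $0$ as the grid is refined.
\end{proof}

For an optimal density satisfying \eqref{eq:nu}, the lemma gives $c_T=e_T$. In
the radial case $u_\theta$ is radial by uniqueness, and since $N\ge2$ we can
take $\nu$ tangent to the concentric spheres.

Again because $N\ge2$, for every $\theta\in\Theta$ there is a measurable unit
field orthogonal to $\nabla\ub_\theta$. So the lemma gives
$c_\infty=e_\infty$, and \eqref{eq:delta} implies
$0\le c_T-e_T\le2\delta_T\to0$. Finally, let $f=f_\infty$ and
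$w=u_\theta-\ub_\theta$. Then $\|w(t)\|$ is nonincreasing and
$\langle f,w\rangle=\langle L_\theta w,\ub_\theta\rangle
=-\frac{\d}{\d t}\int_\Omega w\,\ub_\theta\,\d x$. Therefore
\[
T|\E_T(\theta)-\E_\infty(\theta)|\le2\|w(0)\|\,\|\ub_\theta\|\le C,
\]
that is, $\delta_T\le C/T$.
\qed

\section{Proof of Theorem \ref{T:counter}}\label{S:counter}

We write $\iint$ for the integral over $\Omega\times(0,T)$. Let
$\eta,\theta\in\D$ and $h=\kappa[\eta]-\kappa[\theta]$, and let
$p_\theta\in V$ be the adjoint state, defined by
$-\partial_tp_\theta+L_\theta p_\theta=f$ and $p_\theta(T)=0$. Exchanging
$\eta$ and $\theta$ in \eqref{eq:diff} shows that $w=u_\eta-u_\theta$ also
solves $\partial_tw+L_\theta w=\dv(h\nabla u_\eta)$. Testing this equation with
$p_\theta$ gives
\begin{equation}\label{eq:adj}
T\big(\E_T(\eta)-\E_T(\theta)\big)=-\iint h\,\nabla u_\eta\cdot\nabla p_\theta.
\end{equation}

\subsection{Proof of (a)}

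We construct data for which some $\chi\in\CD$ is the only optimal density. As
$\Omega$ is connected, $\chi\notin H^1(\Omega)$, and (a) then follows from
Theorem \ref{T:main}(iii).

Choose $\rho>0$ with $20\rho^4<3\alpha\beta T^2$. By Vitali's covering theorem,
finitely many disjoint balls in $\Omega$ of radius at most $\rho$ have total
measure greater than $\gamma|\Omega|$. Shrink them to balls $B_j=B(x_j,\rho_j)$
whose union $E$ has measure $\gamma|\Omega|$, and let $\chi$ be the
characteristic function of $E$.

For $c\in[0,1]$ let $q(s)=|s-c|-(1-c)$. The integral
$\int_0^1q(s)s^{N-1}\,\d s$ is negative for $c=0$ and positive for $c=1$, so we
may fix $c$ for which it vanishes. On $B_j$, with $r=|x-x_j|$, define radial
functions $R$ and $Q$ by
\[
R(r)=\rho_j\,q(r/\rho_j),\qquad
\beta Q'(r)=-r^{1-N}\int_0^rR(s)s^{N-1}\,\d s,\qquad Q(\rho_j)=0.
\]
Then $R$, $Q$ and $Q'$ vanish at $r=\rho_j$, and $|R|\le\rho$. Extended by zero
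outside $E$, the functions $R$ and $Q$ belong to $H^1_0(\Omega)$ and satisfy
\[
L_\chi Q=R,\qquad|\nabla R|=\chi,\qquad|\nabla Q|\le\rho^2\chi/\beta.
\]
With $\tau=T-t$, take $f=\tau^2L_\chi R-2Q$ and $u_0=T^2R+2TQ$. Substitution
shows that
\[
u_\chi=\tau^2R+2\tau Q,\qquad p_\chi=\tau^2R-2\tau Q=u_\chi-4\tau Q.
\]

Let $\eta\in\Theta$, $h=\kappa[\eta]-\kappa[\chi]$ and $w=u_\eta-u_\chi$.
Testing \eqref{eq:diff} with $w$ gives
$-\iint h\nabla u_\chi\cdot\nabla w\ge\alpha\iint|\nabla w|^2$. Hence
\[
-\iint h\,\nabla w\cdot\nabla p_\chi
\ge\iint\big(\alpha|\nabla w|^2+4\tau h\,\nabla w\cdot\nabla Q\big)
\ge-\frac4\alpha\iint\tau^2h^2|\nabla Q|^2.
\]
We have
$\nabla u_\chi\cdot\nabla p_\chi=\tau^4\chi-4\tau^2|\nabla Q|^2$, and
$0\le-h\le\beta-\alpha$ on $E$. So \eqref{eq:adj} yields
\begin{align*}
T\big(\E_T(\eta)-\E_T(\chi)\big)
&\ge\iint\chi\,|h|\Big(\tau^4-\frac{4\beta}{\alpha}\tau^2|\nabla Q|^2\Big)\\
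&\ge\Big(\frac{T^5}5-\frac{4T^3\rho^4}{3\alpha\beta}\Big)\int_E|h|\,\d x.
\end{align*}
By the choice of $\rho$, this is positive unless $\eta=1$ a.e.\ in $E$. In that
case the volume constraint gives $\eta=\chi$.
\qed

\subsection{Proof of (b)}

We take $b=1/\kappa[\theta]$ as the variable. In this subsection $u_b$ and
$F(b)$ denote the corresponding state and energy, and
$\sigma_b=b^{-1}\partial_xu_b$ is the flux. Put $M=2\kappa[\gamma]$ and
\[
\mathcal B=L^\infty(\Omega;[1/\beta,1/\alpha]),\qquad
K=\Big\{b\in\mathcal B\colon\int_\Omega b^{-1}\,\d x\le M\Big\}.
\]
The elements of $\Theta$ correspond to those $b\in K$ for which equality holds.
Since $f=1$ and $u_0=0$, the adjoint state is $u_b(T-t)$. For
$a,b\in\mathcal B$, identity \eqref{eq:adj} therefore reads
\begin{equation}\label{eq:G}
\begin{gathered}
F(a)-F(b)=\int_\Omega(a-b)\,G_{a,b}\,\d x,\\
G_{a,b}(x):=\frac1T\int_0^T\sigma_a(x,t)\,\sigma_b(x,T-t)\,\d t.
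\end{gathered}
\end{equation}

\emph{Step 1: $F$ has a minimizer on $K$.}
The function $\partial_tu_b$ solves the homogeneous equation with initial value
$1$. Hence $\|\partial_tu_b(t)\|\le\sqrt2\,e^{-\lambda t}$, where
$\lambda=\alpha\pi^2/4$. Let
$x_b=\int_\Omega xb\,\d x/\int_\Omega b\,\d x\in\Omega$. The function
$\sigma_b(\cdot,t)-(x_b-x)$ has $x$-derivative $\partial_tu_b$. It vanishes
somewhere, because its integral against $b$ is zero. Thus
\[
|\sigma_b(x,t)-(x_b-x)|\le2e^{-\lambda t},\qquad|\sigma_b|\le4,\qquad
\|\partial_x\sigma_b(t)\|\le2\sqrt2.
\]
It follows that the functions $G_{a,b}$ are uniformly bounded in $H^1(\Omega)$
and that, by the assumption on $T$,
\begin{equation}\label{eq:Gbb}
|G_{b,b}(x)-(x-x_b)^2|\le\frac{12}{\lambda T}<(1-\gamma)^2.
\end{equation}
In particular the $G_{a,b}$ lie in a compact subset of $L^2(\Omega)$. By
\eqref{eq:G}, $F$ is then sequentially continuous on $\mathcal B$ for weak
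$L^2$ convergence. The set $K$ is convex, closed and bounded in $L^2(\Omega)$,
so $F$ attains its minimum there.

\emph{Step 2: every minimizer $b$ belongs to $H^1(\Omega)$ and satisfies
$\int_\Omega b^{-1}\,\d x=M$.}
Let $G=G_{b,b}$, $a\in K$ and $b_s=b+s(a-b)$. As $s\to0_+$, estimate
\eqref{eq:stab} gives $G_{b_s,b}\to G$ in $L^1(\Omega)$. Dividing
$F(b_s)-F(b)\ge0$ by $s$ and using \eqref{eq:G}, we see that $b$ minimizes the
linear functional $a\mapsto\int_\Omega Ga\,\d x$ on $K$.

The single convex constraint defining $K$ in $\mathcal B$ holds strictly at
$a=1/\alpha$. The multiplier rule for convex programs \cite[\S8.3]{L69}
therefore provides $\mu\ge0$ such that
$\mu(\int_\Omega b^{-1}\,\d x-M)=0$ and $b$ minimizes
$\int_\Omega(Ga+\mu/a)\,\d x$ over $a\in\mathcal B$. So for a.e.\ $x$ the value
$b(x)$ minimizes $G(x)s+\mu/s$ over $s\in[1/\beta,1/\alpha]$.

If $\mu=0$, then $b^{-1}=\beta$ on $\{G>0\}$. This set has measure greater than
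$2\gamma$ by \eqref{eq:Gbb}, contradicting $b\in K$. Hence $\mu>0$, the
constraint is an equality, and
\[
b^{-2}=\min\{\beta^2,\max\{\alpha^2,G/\mu\}\}.
\]
As $G\in H^1(\Omega)$, this proves Step 2. Consequently $\min_KF=e_T$, and the
optimal densities are exactly the functions $(b^{-1}-\alpha)/(\beta-\alpha)$
with $b$ a minimizer. They exist and belong to $H^1(\Omega)$.

\emph{Step 3: $e_T<c_T$.}
Choose $\chi_n\in\CD$ with $\E_T(\chi_n)\to c_T$ and
$\chi_n\to\eta\in\Theta$ weakly-$*$. Then
\[
\frac1{\kappa[\chi_n]}=\frac{1-\chi_n}\alpha+\frac{\chi_n}\beta
\ \to\ b:=\frac{1-\eta}\alpha+\frac\eta\beta\quad\text{weakly-$*$},
\]
so $b\in K$ and $F(b)=c_T$ by Step 1. Suppose that $c_T=e_T$. By Step 2, $b$ is
continuous, hence so is $\eta$, and
$\int_\Omega b^{-1}\,\d x=M=\int_\Omega\kappa[\eta]\,\d x$. The harmonic mean
$b^{-1}$ is at most the arithmetic mean $\kappa[\eta]$, with equality only
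where $\eta\in\{0,1\}$. Thus $\eta$ is a continuous $\{0,1\}$-valued function
on an interval with mean $\gamma\in(0,1)$, which is impossible.

By Theorem \ref{T:main}(iii), limits $\phi_0^*$ as in (A) exist in this
example, and each of them satisfies $\E_T((\phi^*_0)_+)=e_T<c_T$.
\qed

\begin{thebibliography}{9}

\bibitem{A02}
G.~Allaire, \emph{Shape Optimization by the Homogenization Method},
Springer, New York, 2002.

\bibitem{AMP10}
G.~Allaire, A.~M\"unch and F.~Periago,
Long time behavior of a two-phase optimal design for the heat equation,
SIAM J. Control Optim. \textbf{48} (2010), 5333--5356.

\bibitem{At96}
H.~Attouch, Viscosity solutions of minimization problems,
SIAM J. Optim. \textbf{6} (1996), 769--806.

\bibitem{KMO}
K.~Kita, K.~Matsushima and T.~Oka,
Optimal design problem with thermal radiation, arXiv:2408.00021.

\bibitem{L69}
D.~G.~Luenberger, \emph{Optimization by Vector Space Methods},
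Wiley, New York, 1969.

\bibitem{MO}
K.~Matsushima and T.~Oka,
Approximation in an optimal design problem governed by the heat equation,
arXiv:2509.11011, version of September 2025.

\bibitem{MPP08}
A.~M\"unch, P.~Pedregal and F.~Periago,
Relaxation of an optimal design problem for the heat equation,
J. Math. Pures Appl. (9) \textbf{89} (2008), 225--247.

\bibitem{MT}
F.~Murat and L.~Tartar, Calculus of variations and homogenization, in
\emph{Topics in the Mathematical Modelling of Composite Materials},
Birkh\"auser, Boston, 1997, 139--173.

\bibitem{TZZ}
E.~Tr\'elat, C.~Zhang and E.~Zuazua,
Optimal shape design for 2D heat equations in large time, arXiv:1705.02764.

\end{thebibliography}

\end{document}
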